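# The Limits of Dual Preconditioning in Curved Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Every strongly convex differentiable objective has a preconditioner with which dual preconditioned gradient descent converges in one step. We show that a curved valley removes this advantage. We consider quadratic penalty objectives of stiffness $\kappa$ whose valley is regular and is not a cylinder. The preconditioner may be any differentiable convex function minimized at zero, chosen with full knowledge of the objective, provided it satisfies the generalized descent condition on a fixed sublevel set. If $\theta\in[0,1]$ is the normalized constant in that condition, then from near the valley floor the method needs $\Omega(\theta\kappa+\sqrt\kappa)$ iterations to move a fixed distance. The anisotropic descent lemma gives $\theta=1$, so under it no preconditioner improves on the order $\kappa$ of gradient descent. The bound is sharp for every $\theta$. On the Rosenbrock function, we construct a preconditioner that attains it at fixed accuracy from most initial points of the sublevel set. For small $\theta$, this gives square-root acceleration with a constant step size, monotone descent and no momentum.

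## 1 Introduction

Dual Preconditioned Gradient Descent (DPGD), due to Maddison et al. (2021), passes the gradient through the gradient map of a convex function $k$ before taking a step. For a strongly convex objective, the only difficulty is to find $k$: the conjugate of the centered objective solves the problem in one iteration.

Anonymous (n.d.), cited below as [GP], extend the analysis to nonconvex objectives through a *generalized descent condition*. They propose choosing $k$ to approximate this ideal preconditioner. In their experiments, power and relativistic preconditioners succeed on a convex benchmark but stall on the Rosenbrock function unless momentum is added. This raises the question of whether a better $k$ would have succeeded.

Related work gives convergence rates under anisotropic smoothness (Laude & Patrinos, 2025; Oikonomidis et al., 2025) and recipes for designing $k$ (Iwade et al., 2026). To our knowledge, the best possible choice of $k$ has not been studied for nonconvex problems. Oracle lower bounds (Carmon et al., 2020) do not apply, because they hide the objective from the algorithm. Jarre (2013) bounds descent methods on a Rosenbrock-type function using the winding of its valley. Our obstruction comes from the convexity of $k$, and it appears in an arbitrarily short curved piece of a valley.

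**Contributions.** We study the valleys of Definition 2.2, for large stiffness $\kappa$, and preconditioners that decrease the objective throughout a fixed sublevel set. We prove:

- A bound on every such preconditioner. For gradients $p$ of norm up to a small multiple of $\sqrt\kappa$, the step has length $O((1+\|p\|)/\kappa)$.
- A lower bound of $\Omega(\theta\kappa+\sqrt\kappa)$ iterations, for starts near the valley floor and away from approximately stationary points. For isotropic preconditioners, including the power and relativistic ones, the bound is $\Omega(\kappa)$ for every $\theta$.
- A matching construction for every $\theta$ on the Rosenbrock function, for initial points of the sublevel set outside a thin strip around the floor.

## 2 Background

### 2.1 Dual Preconditioned Gradient Descent

A *preconditioner* is a differentiable convex function $k:\mathbb R^d\to[0,\infty)$ with $k(0)=0$. It is *isotropic* if $k(p)$ depends only on $\|p\|$. We absorb the step size into $k$, so DPGD reads
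$$x_{i+1}=x_i-\nabla k(\nabla f(x_i)).\tag{1}$$
We write $D_k(0,p)=\langle p,\nabla k(p)\rangle-k(p)\ge0$. A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$, and $T_\epsilon$ is the index of the first such iterate.

**Definition 2.1.** Let $\theta\in[0,1]$. A preconditioner is **$\theta$-admissible** for $f$ on a set $U$ if
$$f\big(x-\nabla k(\nabla f(x))\big)\le f(x)-\theta D_k(0,\nabla f(x))\qquad\text{for all }x\in U.\tag{2}$$

This is the generalized descent condition of [GP, Definition 3.1], with $\theta=\eta L^*$ in their notation. Larger constants imply the case $\theta=1$, and $\theta=0$ is plain monotonicity. The anisotropic descent lemma of Laude et al. (2021) gives $\theta=1$ [GP, equation 19]. For $\theta>0$ and iterates in $U$, summing (2) yields [GP, Theorem 3.2]:
$$\min_{0\le i\le T}D_k(0,\nabla f(x_i))\le\frac{f(x_0)-\min f}{\theta(T+1)}.\tag{3}$$

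We impose (2) on a sublevel set. Imposing it on a single run would allow no lower bound, since a quadratic $k$ can send $x_0$ directly to a minimizer $x_\star$ whenever $\langle\nabla f(x_0),x_0-x_\star\rangle>0$.

### 2.2 Curved Valleys

Let $h:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$ be $C^\infty$. For $\kappa\ge1$, set
$$f_\kappa(x)=h(x)+\frac\kappa2\|g(x)\|^2.$$
The *floor* $M=g^{-1}(0)$ is assumed nonempty. Its normal space at $z$ is $N_z=\operatorname{range}Dg(z)^\top$, and $Z$ is the set of minimizers of $h$ on $M$.

**Definition 2.2.** The pair $(h,g)$ is a **curved valley** if:

1. $f_1$ is coercive and $Dg$ has rank $m$ on $M$;
2. $Z$ is a single point, or $h$ is strictly convex;
3. for every neighborhood $O$ of $Z$, the spaces $N_z$ with $z\in M\cap O$ span $\mathbb R^d$.

The first two conditions are regularity assumptions. The third says that $M$ is not a cylinder near $Z$: no fixed direction is tangent to it throughout a neighborhood of $Z$.

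We normalize $\min_M h=0$ and fix any $\Delta>0$, however small. From now on, admissibility refers to $f_\kappa$ on
$$U_\kappa=\{x:f_\kappa(x)\le\Delta\}.$$
Positive constants, and thresholds for "large $\kappa$", may depend on $h,g,\Delta$ and on any fixed tolerances $\delta,\epsilon$. They never depend on $\kappa$, $\theta$, $x_0$ or the preconditioner.

On bounded sets, $\nabla f_\kappa$ is $O(\kappa)$-Lipschitz. Hence gradient descent (GD), with $k(p)=\|p\|^2/(2C\kappa)$ for a large constant $C$, is $1$-admissible. By (3), it has $T_\epsilon=O(\kappa)$ from every point of $U_\kappa$.

## 3 Lower Bounds for DPGD in Curved Valleys

On a wall of the valley, the gradient is almost normal to the floor. A short step that decreases the objective must be almost tangent to the floor, unless it is as small as a GD step. Convexity of $k$ does not allow the steps to be almost orthogonal to a family of gradients that surrounds the origin. This leads to our first result.

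**Theorem 3.1.** *Let $(h,g)$ be a curved valley. There are $C,\rho>0$ such that, for large $\kappa$, every $0$-admissible preconditioner satisfies*
$$\|\nabla k(p)\|\le\frac{C(1+\|p\|)}{\kappa}\qquad\text{whenever }\|p\|\le\rho\sqrt\kappa.$$

The proof is in Appendices A.1 and A.2. Its main difficulty is to exclude long steps that jump from one part of the valley to another.

**Theorem 3.2.** *Let $(h,g)$ be a curved valley. There is $c_0>0$ such that, for all $\delta,\epsilon>0$, the following holds for some $c>0$ and all large $\kappa$. Let $\theta\in[0,1]$, and let $x_0\in U_\kappa$ satisfy $\kappa\|g(x_0)\|^2\le c_0$. Run (1) with $\theta$-admissible preconditioners, which may change at every iteration.*

1. *If $\|x_T-x_0\|\ge\delta$, then $T\ge c(\theta\kappa+\sqrt\kappa)$.*
2. *If no point of $U_\kappa$ within distance $\delta$ of $x_0$ is $\epsilon$-stationary, then $T_\epsilon\ge c(\theta\kappa+\sqrt\kappa)$. If in addition the preconditioners are isotropic, then $T_\epsilon\ge c\kappa$.*

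The proof is in Appendix A.3.

**Remark 3.3.** The hypothesis of part 2 holds, with $\delta$ and $\epsilon$ independent of $\kappa$, near every point of $M$ that is not critical for $h|_M$. Indeed, $\nabla f_\kappa$ and $\nabla h$ have the same projection onto $\ker Dg$. From such starts, GD is optimal up to a constant among all preconditioners satisfying the anisotropic descent lemma.

**Remark 3.4.** Condition 3 of Definition 2.2 cannot be dropped. If $g$ is affine and $h$ is strongly convex, the conjugate of the centered objective is $1$-admissible and converges in one step for every $\kappa$.

## 4 A Matching Preconditioner for the Rosenbrock Function

Theorem 3.2 leaves room to improve on the order $\kappa$ only when $\theta$ is small and $k$ is not isotropic. We now show that such an improvement occurs. Consider
$$f_\kappa(u,y)=\tfrac12u^2+\tfrac\kappa2\big(y-\tfrac12u^2\big)^2,\qquad\Delta=\tfrac12.\tag{4}$$
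The Rosenbrock function $(1-\xi_1)^2+\frac\kappa4(\xi_2-\xi_1^2)^2$ equals $2f_\kappa$ under the substitution $u=\xi_1-1$, $y=(\xi_2-2\xi_1+1)/2$. The class of $\theta$-admissible methods is invariant under affine substitutions and rescaling of the objective. Here $Z=\{0\}$ and the normals are $(-u,1)$, so (4) is a curved valley.

We measure the position across the valley by $s=\kappa(y-u^2/2)$. Then
$$\nabla f_\kappa=\big((1-s)u,\ s\big),\qquad U_\kappa=\{u^2+s^2/\kappa\le1\}.$$

**Theorem 4.1.** *Fix $\epsilon\in(0,1)$. There is $C>0$ such that, for large $\kappa$ and every $\theta\in[0,1]$, the function (4) has a strongly convex $\theta$-admissible preconditioner with*
$$T_\epsilon\le C(\theta\kappa+\sqrt\kappa)$$
*from every $x_0\in U_\kappa$ with $|s_0|\ge\epsilon\sqrt\kappa/8$.*

The proof is in Appendix A.4. The map $(u,y)\mapsto(u,s/\sqrt\kappa)$ has constant Jacobian and takes $U_\kappa$ to the unit disc. The excluded points therefore make up less than a fraction $\epsilon$ of $U_\kappa$.

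The preconditioner makes the iterates bounce between $s\approx S$ and $s\approx-S$, where $S$ is of order $\min\{1/\theta,\sqrt\kappa\}$. It treats the two walls differently. The step from the lower wall advances along the valley by order $S/\kappa$, and the step from the upper wall gives back only a small part of this. Some of the gain is spent on sustaining the oscillation, which dies out only near the minimizer.

**Corollary 4.2.** *Fix a sufficiently small $\epsilon>0$, and let $c_0$ be the constant of Theorem 3.2 for (4). Suppose $x_0\in U_\kappa$, $|u_0|\ge1/2$ and $\epsilon/8\le|s_0|/\sqrt\kappa\le\sqrt{c_0}$. Then, as $\kappa\to\infty$ and uniformly in $\theta\in[0,1]$,*
$$\min_{k\ \theta\text{-admissible}}T_\epsilon=\Theta(\theta\kappa+\sqrt\kappa).$$

*Proof.* On $U_\kappa$ we have $|u|\le|(1-s)u|+|s|\le\sqrt2\|\nabla f_\kappa\|$. Thus Theorem 3.2 applies with $\delta=1/4$ and $\epsilon\le1/8$. Theorem 4.1 gives the upper bound. ∎

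**Remark 4.3.** The corollary measures the gap between the two conditions considered in [GP]. From these starts, the best complexity is of order $\kappa$ with the constant $\theta=1$ supplied by the anisotropic descent lemma. It is of order $\sqrt\kappa$ when any positive constant is allowed. The rate (3) cannot detect this gain, because Theorem 3.1 gives $\theta D_k(0,p)=O(1/\kappa)$ for bounded $p$.

**Remark 4.4.** Acceleration without momentum is known for varying step sizes (Altschuler & Parrilo, 2025), including a monotone nonconvex method (Liu et al., 2026). Theorem 4.1 instead iterates one fixed map of the gradient. The idea that oscillation across a valley produces drift along it comes from work on the edge of stability (Arora et al., 2022). There the drift is caused by higher derivatives of the objective, whereas here it is caused by the asymmetry of $k$.

## 5 Application to Deep Linear Regression

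Another benchmark of [GP] is regression with a deep linear network. With weight decay $1/\kappa$, the loss is $f_\kappa/\kappa$, where
$$h(W)=\tfrac12\sum_{j=1}^N\|W_j\|_F^2,\qquad g(W)=W_N\cdots W_1X-Y.$$
Suppose that $N\ge2$, all matrices are square, and $X,Y$ are invertible. Then $h$ is strictly convex and coercive. Every $W_j$ is invertible on $M$, so $Dg$ is onto there.

To check condition 3, let a fixed direction $(V_1,\dots,V_N)$ be tangent to $M$ throughout a nonempty open subset of $M$. Since $\prod_j\det W_j$ is constant on $M$, we have $\sum_j\operatorname{tr}(W_j^{-1}V_j)=0$ on that subset. Multiplying one layer by $t$ and another by $1/t$, for $t$ near $1$, shows that each trace vanishes. A neighboring layer can absorb any small change in $W_j$, so $W_j^{-1}$ ranges over an open set. Hence $V_j=0$.

The problem is therefore a curved valley. Boursier et al. (2025) show that gradient flow moves along the interpolation manifold on the time scale $\kappa$, and relate this delay to grokking. For this model, Theorem 3.2 shows that every $1$-admissible preconditioner needs $\Omega(\kappa)$ iterations to move a fixed distance from an interpolating point of $U_\kappa$.

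## 6 Conclusion

We have bounded what the choice of a descent preconditioner can achieve in a curved valley, and shown on the Rosenbrock function that the bound is sharp for every descent constant. The lower bound uses compactness, so its constants are not explicit. For $\theta\to0$, we have not determined the optimal complexity for other valleys, or for starts exactly on the floor.

## References

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

Anonymous [GP]. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript, n.d.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

E. Boursier, S. Pesme, and R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. *NeurIPS*, 2025.

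Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

D. Iwade, S. Takahashi, and A. Takeda. Linesearch-free nonlinearly preconditioned GD with semiautomatic geometry design. arXiv:2609.34288, 2026.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 2013.

E. Laude and P. Patrinos. Anisotropic proximal gradient. *Mathematical Programming*, 2025.

E. Laude, A. Themelis, and P. Patrinos. Conjugate dualities for relative smoothness and strong convexity under the light of generalized convexity. arXiv:2112.08886, 2021.

Y. Liu, Z. Zeng, and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

C. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM Journal on Optimization*, 2021.

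K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Appendix

### A.1 Excluding long steps

Every $U_\kappa$ lies in the compact set $U_1$, and $\|g\|\le C/\sqrt\kappa$ on $U_\kappa$. Admissible steps map $U_\kappa$ into itself, so their length is at most $\operatorname{diam}U_1$.

Write $K(R)=\max_{\|q\|\le R}k(q)$, and let $v=\nabla k(p)$. Maximizing $k(q)\ge k(p)+\langle v,q-p\rangle$ over $\|q\|\le R$ gives
$$R\|v\|\le K(R)+D_k(0,p)\le K(R)+\langle p,v\rangle.\tag{5}$$

**Test points.** Fix $z\in M$ and $n=Dg(z)^\top\lambda\in N_z$, and choose $\xi$ with $Dg(z)\xi=\lambda$. For $1\le R\le\sqrt\kappa$, the *test point* of $(z,n)$ at scale $R$ is $x=z+(R/\kappa)\xi$. Taylor's formula gives $g(x)=R\lambda/\kappa+O(R^2/\kappa^2)$. Therefore
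$$\|g(x)\|=O(R/\kappa),\qquad\nabla f_\kappa(x)=Rn+O(1),\qquad f_\kappa(x)=h(z)+O(R^2/\kappa),\tag{6}$$
with constants depending on $(z,n)$.

By condition 3, there is a basis of $\mathbb R^d$ consisting of normals at points where $h<\Delta$. Scale this basis and add its negatives. This fixes $2d$ pairs $(z_l,n_l)$ for which the convex hull of the $n_l$ contains the ball of radius $2$ about the origin. Let $p_l$ be the gradients at their test points, and let $v_l=\nabla k(p_l)$.

By (6), there are $R_0,\rho_0,C_0>0$ with the following properties for $R_0\le R\le\rho_0\sqrt\kappa$. These test points lie in $U_\kappa$, they satisfy $\|p_l\|\le C_0R$, and the convex hull of the $p_l$ contains the ball of radius $R$. The last property follows by comparing support functions. By convexity,
$$K(R)\le\max_l k(p_l)\le\max_l\langle p_l,v_l\rangle.\tag{7}$$

**Lemma A.1.** *For every $\tau>0$ there is $\rho>0$ such that, for large $\kappa$, every $0$-admissible $k$ satisfies $\|\nabla k(p)\|\le\tau$ for $\|p\|\le\rho\sqrt\kappa$.*

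*Proof.* Suppose not. Then there are $\kappa_j\ge j^4$ and corresponding $0$-admissible $k_j$ such that $\|\nabla k_j\|>\tau$ somewhere in the ball of radius $R_j=\sqrt{\kappa_j}/j$. Note that $R_j\to\infty$ and $R_j^2/\kappa_j\to0$. Set $\phi_j(q)=k_j(R_jq)/R_j$.

For fixed $q$ and large $j$, (7) gives $0\le\phi_j(q)\le C_0\|q\|\operatorname{diam}U_1$. A pointwise bounded sequence of convex functions on $\mathbb R^d$ has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). Pass to such a subsequence, with convex limit $\phi\ge0$ and $\phi(0)=0$.

We will show that $\phi\equiv0$. This is a contradiction, since $\tau<\max_{\|q\|\le1}\|\nabla\phi_j(q)\|\le\max_{\|q\|\le2}\phi_j(q)$.

*Step 1. If $z\in M$, $h(z)<\Delta$ and $n\in N_z$, then there is $v\in\partial\phi(n)$ with*
$$z-v\in M,\qquad h(z-v)\le h(z).\tag{8}$$

Let $x_j$ be the test point of $(z,n)$ at scale $R_j$. By (6), we have $x_j\to z$, $f_{\kappa_j}(x_j)\to h(z)$ and $q_j:=\nabla f_{\kappa_j}(x_j)/R_j\to n$. In particular, $x_j\in U_{\kappa_j}$ for large $j$.

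The steps $v_j=\nabla\phi_j(q_j)$ are bounded, and any limit point $v$ lies in $\partial\phi(n)$. Since $x_j-v_j\in U_{\kappa_j}$, we have $g(z-v)=0$. Passing to the limit in $h(x_j-v_j)\le f_{\kappa_j}(x_j)$ completes (8).

*Step 2. Suppose $z_j\in M$ and $\operatorname{dist}(z_j,Z)\to0$. If each $v_j$ is a subgradient of $\phi$ at some point and $(z_j,v_j)$ satisfies (8), then $v_j\to0$.*

By coercivity, every subsequence has a further subsequence along which $z_j\to z\in Z$ and $z_j-v_j\to z'\in Z$. We must show that $z=z'$. This is immediate if $Z$ is a point, so suppose $h$ is strictly convex.

By optimality of $z'$, the vector $n'=-\nabla h(z')$ lies in $N_{z'}$. For $t>0$, Step 1 gives $v\in\partial\phi(tn')$ with
$$h(z')\ge h(z'-v)\ge h(z')+\langle n',v\rangle.$$
Hence $\phi(tn')\le t\langle n',v\rangle\le0$, so $\phi$ vanishes on this ray. Letting $t\to\infty$ in the subgradient inequality shows that every subgradient of $\phi$ has nonpositive inner product with $n'$.

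Apply this to $v_j\to z-z'$ to get $\langle\nabla h(z'),z-z'\rangle\ge0$. Since $h(z)=h(z')$, strict convexity forces $z=z'$.

*Step 3. The function $\phi$ vanishes.*

The set $E=\{w:\phi(tw)=0\text{ for all }t\in\mathbb R\}$ is a subspace, because $\phi$ is convex and nonnegative. As in Step 2, every subgradient of $\phi$ is orthogonal to $E$. Thus $\phi=\phi\circ Q$, where $Q$ is the orthogonal projection onto $E^\perp$.

Suppose $E\ne\mathbb R^d$. By condition 3, there are $z_j\in M$ and $n_j\in N_{z_j}$ with $h(z_j)<\Delta$, $\operatorname{dist}(z_j,Z)\to0$ and $\|Qn_j\|=1$. We may assume that $Qn_j$ converges to a unit vector $w\in E^\perp$.

Fix $t\in\mathbb R$ and take $v_j\in\partial\phi(tn_j)$ from Step 1. By Step 2,
$$\phi(tQn_j)=\phi(tn_j)\le t\langle v_j,n_j\rangle=t\langle v_j,Qn_j\rangle\to0.$$
So $\phi(tw)=0$ for every $t$, and $w\in E\cap E^\perp$. This is impossible, so $E=\mathbb R^d$. ∎

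### A.2 Proof of Theorem 3.1

Let $x$ be one of the $2d$ test points at a scale $R\in[R_0,\rho_0\sqrt\kappa]$, with gradient $p$ and step $v$. Since $h$ is Lipschitz on $U_1$, descent gives
$$\kappa\|g(x-v)\|^2\le\kappa\|g(x)\|^2+C\|v\|.$$
By Taylor's formula and (6),
$$\|Dg(x)v\|\le\|g(x)\|+\|g(x-v)\|+C\|v\|^2\le C\Big(\frac R\kappa+\sqrt{\|v\|/\kappa}+\|v\|^2\Big).$$
We have $\langle p,v\rangle=\langle\nabla h(x),v\rangle+\kappa\langle g(x),Dg(x)v\rangle$. Using $\kappa\|g(x)\|\le CR$ and $R\sqrt{\|v\|/\kappa}\le\|v\|+R^2/\kappa$, we obtain a constant $C_1$ with
$$\langle p,v\rangle\le C_1\big(\|v\|+R\|v\|^2+R^2/\kappa\big).\tag{9}$$

Put $\Sigma=\max_l\langle p_l,v_l\rangle$, $V=\max_l\|v_l\|$ and $R_1=\max\{R_0,8C_1\}$. By (5) and (7), $RV\le2\Sigma$. By Lemma A.1, there is $\rho_1\in(0,\rho_0]$ such that $V\le1/(8C_1)$ for $R_1\le R\le\rho_1\sqrt\kappa$ and large $\kappa$. In this range, (9) gives
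$$\Sigma\le\tfrac14RV+C_1R^2/\kappa\le\tfrac12\Sigma+C_1R^2/\kappa.$$
With $C_2=2C_1$, it follows from (7) that
$$K(R)\le C_2R^2/\kappa\qquad\text{for }R_1\le R\le\rho_1\sqrt\kappa.\tag{10}$$

Finally, let $\|p\|\le\rho_1\sqrt\kappa/4$ and take $R=2\|p\|+R_1$, which lies in the range of (10) for large $\kappa$. The ball of radius $R/2$ about $p$ lies in the ball of radius $R$ about the origin. Convexity and $k(p)\ge0$ give $\frac R2\|\nabla k(p)\|\le K(R)$. Hence $\|\nabla k(p)\|\le2C_2R/\kappa$. ∎

### A.3 Proof of Theorem 3.2

We may assume $\delta\le c_0$. Let $T$ be the first index with $\|x_T-x_0\|\ge\delta$. Under the hypothesis of part 2 we have $T_\epsilon\ge T$, so it suffices to bound $T$ when it is finite. Write $k_i$, $p_i$ and $v_i$ for the preconditioner, gradient and step at iteration $i$.

For $i<T$, monotonicity gives
$$\kappa\|g(x_i)\|^2\le c_0+2\big(h(x_0)-h(x_i)\big)\le Cc_0.$$
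Thus $\|p_i\|\le C(1+\sqrt{c_0\kappa})$, with $C$ independent of $c_0$. For small $c_0$ and large $\kappa$, Theorem 3.1 yields
$$\kappa\|v_i\|\le C(1+\sqrt{c_0\kappa}).\tag{11}$$
In particular, $\|v_i\|\le C/\sqrt\kappa$, so $T\ge c\sqrt\kappa$.

Next, take $R=R_1+\kappa\|v_i\|/(2C_2)$. By (11), this lies in the range of (10) if $c_0$ is small enough. Then (5) gives
$$D_{k_i}(0,p_i)\ge R\|v_i\|-\frac{C_2R^2}\kappa=\frac{\kappa\|v_i\|^2}{4C_2}-\frac{C_2R_1^2}\kappa.$$
The total decrease of $f_\kappa$ is at most $\Delta-\min f_1$, and Cauchy–Schwarz gives $\sum_{i<T}\|v_i\|^2\ge\delta^2/T$. Summing (2), we find
$$\theta\kappa\delta^2/T\le C(1+T/\kappa).$$
Either $T\ge\kappa$, or this inequality gives $T\ge c\theta\kappa$. Combining the bounds proves $T\ge c(\theta\kappa+\sqrt\kappa)$.

**The isotropic case.** We track a projection of the iterates onto $M$, as in the gradient flow analysis of Boursier et al. (2025). Here $v_i=\alpha_ip_i$ with $\alpha_i\ge0$. Since $\|p_i\|>\epsilon$ for $i<T$, Theorem 3.1 gives $\alpha_i\le C/\kappa$.

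By the rank condition, the nearest-point projection $\pi$ onto $M$ is smooth near the compact set $M\cap U_1$. On a small neighborhood of this set, its first two derivatives are bounded and $\|x-\pi(x)\|\le C\|g(x)\|$. For large $\kappa$, this neighborhood contains the segments $[x_i,x_{i+1}]$ with $i<T$.

The matrix $D\pi\,Dg^\top$ vanishes on $M$, so its norm at $x_i$ is at most $C\|g(x_i)\|$. Hence
$$\|D\pi(x_i)p_i\|\le C\big(1+\kappa\|g(x_i)\|^2\big)\le C.$$
Taylor's formula now gives $\|\pi(x_{i+1})-\pi(x_i)\|\le C\alpha_i+C\|v_i\|^2\le C/\kappa$. Thus $\delta\le CT/\kappa+C/\sqrt\kappa$, and $T\ge c\kappa$ for large $\kappa$. ∎

### A.4 Proof of Theorem 4.1

Set $\mu=2^{-20}\epsilon^2$. We take $\gamma>0$ sufficiently small in terms of $\mu$ alone, and set $\ell_0=64\gamma\mu$. The amplitude $S\ge10$ is chosen in Step 5. Until then, $C$ denotes an absolute constant and $c$ depends only on $\epsilon$.

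**Step 1. The preconditioner.** Fix a smooth function $q$ with $q(t)=t^2$ for $|t|\le4$, with $q''\le2$, and with $q,q',q''$ bounded. For example, take $q'(t)=2t\omega(t)$, where $\omega$ is an even compactly supported cutoff that equals $1$ on $[-4,4]$ and is nonincreasing on $[0,\infty)$.

Fix also a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(2/5,3)$ and equal to $1$ near $[1/2,2]$. Define
$$\chi_+(s)=\mu S^2,\qquad\chi_-(s)=\frac{S^2}8-\frac s{64},\qquad B(s)=1+\sum_\pm\zeta(\pm s/S)\Big(\frac{\chi_\pm(s)}{(1-s)^2}-1\Big).$$
The two cutoffs have disjoint supports, and each ratio lies in $[\mu/9,1]$ on the support of its cutoff. We have
$$\mu/9\le B\le1,\qquad|B'|\le C/S,\qquad|B''|\le C/S^2,$$
and $B=1$ for $|s|\ge3S$. The function $\chi(s)=(1-s)^2B(s)$ satisfies $|\chi'(s)|\le C(1+|s|)$. It equals $\chi_\pm$ near the band $\pm s\in[S/2,2S]$.

For $a\ge0$, let $\ell(a)=\min\{a,\ \ell_0+|a-S|/2\}$. Define $A$ by $A(0)=0$ and $A'(s)=2s-\operatorname{sgn}(s)\ell(|s|)$. Since $\ell$ is $1$-Lipschitz and $\ell(0)=0$, the function $A'$ is continuous with slopes in $[1,3]$. Our preconditioner is $k=\psi/\kappa$, where
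$$\psi(p_1,s)=A(s)+\frac\gamma2H(p_1,s),\qquad H(p_1,s)=p_1^2-(1-B(s))S^2q(p_1/S).$$

The second derivatives of $H$ are bounded by $C$, and $\partial_1^2H\ge2B\ge2\mu/9$. For small $\gamma$, the Hessian of $s^2/2+\gamma H/2$ therefore has positive diagonal entries and determinant at least $\gamma\mu/18-C\gamma^2>0$. Since $A(s)-s^2/2$ is convex, $\psi$ is strongly convex. Its gradient is $C$-Lipschitz, and both $\psi$ and $\nabla\psi$ vanish at the origin.

**Step 2. The update.** Take a point of $U_\kappa$, with $a=|s|$ and gradient $p=((1-s)u,s)$. Either $a>3S$ or $|p_1|<4S$. In both cases, $\psi=A(s)+\frac\gamma2B(s)p_1^2$ near $p$.

Put $w=\partial_1\psi(p)=\gamma B(s)(1-s)u$. The next iterate has $u_+=u-w/\kappa$ and $s_+=s-\partial_2\psi(p)+uw-w^2/(2\kappa)$. Substituting gives
$$s_+=-\operatorname{sgn}(s)\big(a-\ell(a)\big)-e,\qquad e=\frac\gamma2\chi'(s)u^2+\frac{w^2}{2\kappa}.\tag{12}$$
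Since $|u|\le1$ and $a\le\sqrt\kappa$,
$$\frac{w^2}{2\kappa}\le2\gamma^2u^2,\qquad|e|\le C\gamma u^2(1+a),\qquad\|p\|^2\le2u^2+3a^2.\tag{13}$$
The step decreases $f_\kappa$ by $G/\kappa$, where
$$G=\tfrac12(a^2-s_+^2)+uw-\frac{w^2}{2\kappa}.$$

**Step 3. Descent.** We claim that, throughout $U_\kappa$,
$$G\ge c(u^2+a^2)/S.\tag{14}$$

*Case $a\notin[S/2,2S]$.* Here $a/4\le\ell(a)\le a$, so
$$s_+^2\le\big(\tfrac34a+|e|\big)^2\le\tfrac34a^2+4e^2.$$
Also, $uw\ge\gamma B(s)(u^2-a|u|)\ge\frac\gamma2B(s)(u^2-a^2)$. By (13),
$$G\ge\frac{a^2}8+\frac{\gamma\mu}{18}u^2-\frac\gamma2a^2-C\gamma^2(u^2+a^2)\ge c(u^2+a^2).$$

*Case $s\in[S/2,2S]$.* Here $\ell(a)=\ell_0+|a-S|/2$ and $\chi'=0$. Therefore
$$-s_+=a-\ell(a)+e,\qquad0\le e\le2\gamma^2\le\ell_0/2.\tag{15}$$
It follows that $\frac12(a^2-s_+^2)\ge a\ell_0/4=16\gamma\mu a$. Moreover, $uw=-\gamma\mu S^2u^2/(a-1)\ge-8\gamma\mu a$. Hence $G\ge8\gamma\mu a-2\gamma^2\ge\gamma\mu a$.

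*Case $-s\in[S/2,2S]$.* The same formula for $\ell$ holds, and $\chi'=-1/64$. Put $b=\gamma u^2/128$. For small $\gamma$, (12) and (13) give
$$0\le a-\ell(a)+b/2\le s_+\le a-\ell_0+b.\tag{16}$$
Thus $\frac12(a^2-s_+^2)\ge a\ell_0/2-2ab$. Since $\chi\ge S^2/8\ge a^2/32$, we have $uw=\gamma\chi u^2/(1+a)\ge2ab$. Hence $G\ge a\ell_0/2-2\gamma^2\ge\gamma\mu a$.

In the last two cases $u^2+a^2\le4Sa$, so (14) holds everywhere. On the other hand,
$$\kappa D_k(0,p)\le\langle p,\nabla\psi(p)\rangle\le C\|p\|^2\le C(u^2+a^2).$$
There is therefore $c_1=c_1(\epsilon)\in(0,1]$ such that $k$ is $\theta$-admissible whenever $\theta\le c_1/S$.

**Step 4. The oscillation persists.** Call a point of $U_\kappa$ *high* if $s\ge S$ or $s\le-S+\ell_0$. We claim that the successor of a high point is high, unless both $a\le2S$ and $|u|<\epsilon/4$. There are three cases.

- If $a>2S$, then (12) and (13) give $|s_+|\ge(a+S)/2-\ell_0-C\gamma a\ge S$.
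- If $S\le s\le2S$, then (15) gives $-s_+\ge(a+S)/2-\ell_0\ge S-\ell_0$.
- Suppose $-2S\le s\le-S+\ell_0$ and $|u|\ge\epsilon/4$. The function $a-\ell(a)$ is nondecreasing, so it is at least $S-\frac52\ell_0=S-160\gamma\mu$. Since $b/2\ge256\gamma\mu$, (16) gives $s_+\ge S$.

**Step 5. Counting iterations.** Constants may now depend on $\epsilon$. If $\theta>c_1/10$, then GD already gives $T_\epsilon=O(\kappa)=O(\theta\kappa)$. Otherwise, take
$$S=\min\{c_1/\theta,\ \epsilon\sqrt\kappa/8\},$$
with $c_1/0=\infty$. For large $\kappa$ we have $S\ge10$, the preconditioner is $\theta$-admissible, and $x_0$ is high.

Let $t$ be the first index with $a_t\le S/4$. By (14), every earlier step decreases $f_\kappa$ by at least $cS/\kappa$. Since $0\le f_\kappa\le1/2$ on $U_\kappa$, we get $t=O(\kappa/S)$.

The point $x_t$ is not high. By Step 4, some earlier iterate has $|u|<\epsilon/4$ and $a\le2S\le\epsilon\sqrt\kappa/4$. At that iterate $2f_\kappa\le\epsilon^2/8$, so monotonicity gives $u_i^2\le\epsilon^2/8$ for all $i\ge t$.

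For $a\le S/4$ we have $\ell(a)=a$. By (12), (13) and induction,
$$a_{i+1}\le(\epsilon+a_i)/8\le S/4\qquad\text{for all }i\ge t.$$
After $O(\log\kappa)$ further steps, $a_i\le\epsilon/4$. Then (13) gives $\|p_i\|^2\le\epsilon^2/4+3\epsilon^2/16<\epsilon^2$. We conclude that
$$T_\epsilon=O(\kappa/S+\log\kappa)=O(\theta\kappa+\sqrt\kappa).\qquad∎$$
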